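# Coupling Independence Makes Gibbs Sampling Contract on Bounded-Degree Graphs, but Not with the Uniform Scan

Claude

*Autonomous unpublished manuscript*

## Abstract

Feng, He, Sun and Yin made Gibbs sampling and coupling from the past (CFTP) dynamic, assuming that the underlying chain has a contracting coupling. Such couplings force a local update to move the Gibbs distribution by $O(1)$ in expected Hamming distance. When this bound holds under all boundary conditions, it is called coupling independence. We study the converse implication, and find that the answer depends on the order in which vertices are scanned.

We consider Markov random fields with bounded degree, domain and weights. We assume that every vertex always has a legal spin, and that single-site moves are irreducible under all boundary conditions. For such fields on $n$ vertices:

- Coupling independence is equivalent to path coupling, under all boundary conditions, for a Gibbs sampler that updates vertices in local bursts of bounded length. This gives dynamic approximate sampling with $O(\log^2 n)$ expected update time.
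- Coupling independence gives a deterministic scan of length $O(n)$ for which CFTP determines any given spin from $O(1)$ updates in expectation.
- The uniform random scan can fail in both respects. On some coupling independent Ising models, one disagreement grows to $n^{\Omega(1)}$ under every coupling, and simulating one later spin requires reading $n^{\Omega(1)}$ initial spins.

For each fixed maximum degree $\Delta\ge3$, the positive results cover the hardcore model below the uniqueness threshold, matchings at every fixed activity, and proper colorings with at least $11\Delta/6$ colors.

## 1 Introduction

A dynamic sampler maintains a sample from a Markov random field (MRF) while the field undergoes local updates. Feng, He, Sun and Yin [16] obtained such samplers by storing the execution log of a Markov chain and repairing it after each update. The repair is cheap if the chain has a coupling that contracts in a metric comparable to Hamming distance.

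Their couplings stop short of the uniqueness threshold for the hardcore model, and they do not cover matchings. They asked which spatial mixing condition lets samples from neighboring instances be coupled with small discrepancy, and whether such a coupling can be made algorithmic.

Small discrepancy under all boundary conditions is now called *coupling independence* [7]. Contracting local chains imply it [3, 6, 21]. It also holds for the hardcore model up to the uniqueness threshold [5], where rapid mixing was proved through spectral independence [1, 9]. The scope of the method of [16] therefore turns on a converse question: *if the samples can be coupled, can the chains be coupled?*

On graphs of subexponential growth, spatial mixing gives a contracting block dynamics, because a suitable ball has a small boundary [11, 12]. That argument fails on expanders. Weitz [26] gave sufficient conditions for contraction on general graphs, using weighted blocks and metrics. Contraction up to the uniqueness threshold is known in special settings, such as trees [2] and the hardcore model with large degree and girth [13].

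**Our results.** Under the standing assumptions of Section 2, we show that the answer is yes on every bounded-degree graph, if the scan order may be chosen. This holds for path coupling [4] and for CFTP [24]. Our chains use only ordinary single-site Gibbs updates, in an order that does not depend on the spins. Our couplings act on a bounded run of updates at a time.

For the uniform random scan the answer is no, even for non-Markovian couplings. On $\mathbb Z^d$, strong mixing and the finite speed of propagation keep the total influence of an initial spin bounded [25]. We construct coupling independent Ising models on which this influence becomes polynomially large.

**Related work.** Dynamic perfect samplers are known under spatial mixing with slow neighborhood growth [15], and under weak interactions [19]. Monotone CFTP reaches the uniqueness threshold for the ferromagnetic Ising model [23]. For colorings, CFTP is known with $(2.5+o(1))\Delta$ colors [10].

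Coupling independence gives deterministic counting [6]. For positive weights it also gives exact local sampling and linear-time perfect sampling, by the work of Liu, Wang, Yin and Zhou [20]. We use ideas from both papers and credit them where they appear. Our results concern the Gibbs sampler itself.

**Organization of the paper.** Section 2 defines the problem, Section 3 states the results, and Section 4 explains the ideas. Section 5 collects static estimates. Sections 6 and 7 construct the two scans, using two lemmas proved in Section 8. Section 9 treats the uniform scan, and Section 10 lists open problems.

## 2 Dynamic Sampling Problem

An MRF instance $\mathcal I=(V,E,Q,\Phi)$ consists of a graph on $n$ vertices, a set $Q$ of $q$ spins, and nonnegative factors $\phi_v$ and $\phi_e$. Its Gibbs distribution is
$$\mu(x)\propto\prod_{v\in V}\phi_v(x_v)\prod_{uv\in E}\phi_{uv}(x_u,x_v).$$
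A *Gibbs update* at $v$ redraws $x_v$ from its conditional law given its neighbors. A *burst* is a sequence of Gibbs updates at a fixed list of vertices. The *uniform scan* updates a uniformly random vertex at each step.

A *pinning* $\tau$ assigns spins to some vertices, and it need not be feasible. The other vertices are *free*. Weight each extension of $\tau$ by the product of the factors that involve a free vertex. Let $Z^\tau$ be the total weight, $\mu^\tau$ the resulting law on $Q^V$, and $\mu_v^\tau$ its marginal at $v$. We write $\tau[z\leftarrow a]$ for $\tau$ with $z$ pinned to $a$.

**Definition 2.1 (admissible instance).** An instance is *admissible* with parameters $q,\Delta\ge2$ and $b>0$ if:

1. all degrees are at most $\Delta$, and all nonzero factor values lie in $[b,1]$;
2. for every $v$ and every assignment to its neighbors, some spin at $v$ makes all factors involving $v$ positive;
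3. for every pinning $\tau$, the support of $\mu^\tau$ is connected under single-site changes.

The second requirement is the standing assumption of [16]. Assigning free vertices one at a time shows that it gives $Z^\tau>0$. Soft constraints, the hardcore model, and colorings with $q\ge\Delta+2$ satisfy the last two requirements.

Let $H$ be the Hamming distance, and let $H_\omega(x,y)=\sum_{v:x_v\ne y_v}\omega(v)$. Let $W$ and $W_\omega$ be the corresponding Wasserstein distances, that is, the minimum expected distances over couplings.

**Definition 2.2 (coupling independence [6, 7]).** An instance is *$C$-coupling independent* if $W(\mu^\tau,\mu^{\tau[z\leftarrow a]})\le C$ for every pinning $\tau$, pinned vertex $z$ and spin $a$. We take $C$ to be an integer.

In the dynamic problem $V$ is fixed, and unused variables are kept as isolated vertices. An *update* changes edges and factors that involve $O(1)$ vertices. Updates are chosen independently of the algorithm's randomness. Coupling independence is necessary for an exact sampler to rewrite only $O(1)$ spins on average when a pinned spin changes.

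Constants depend only on $q,\Delta,b,C$ unless stated otherwise. Real arithmetic and uniform random reals have unit cost.

## 3 Main Results

### 3.1 Path coupling and dynamic sampling

A *grand coupling* represents a step of a chain as one random map, applied to all states.

**Theorem 3.1 (path coupling).** Let $\mathcal I$ be admissible and $C$-coupling independent. There are constants $L,\kappa>0$ and weights $\omega:V\to[1,L]$ with the following property. Each $w\in V$ can be given a probability $p_w$ and a burst of at most $L$ updates within distance $L$ of $w$. The chain that picks $w$ uniformly and runs its burst with probability $p_w$ then has a grand coupling with
$$\mathbb E\,H_\omega(X_1,Y_1)\le\Big(1-\frac\kappa n\Big)H_\omega(X_0,Y_0)\qquad\text{for all }X_0,Y_0\in Q^V.\tag{1}$$

Conversely, suppose that for every pinning, the instance on the free vertices has such a chain with the same $L$ and $\kappa$. Then $\mathcal I$ is $C'$-coupling independent, with $C'$ depending only on $\Delta,L,\kappa$.

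Pinned instances remain admissible (with $b^{\Delta+1}$ in place of $b$) and $C$-coupling independent. So the theorem is an equivalence. Inequality (1) is Condition 3.1 of [16], with a burst in place of one update.

**Corollary 3.2 (dynamic Gibbs sampling).** Suppose every instance in the update sequence is admissible and $C$-coupling independent, with the same parameters. For $e^{-n}<\epsilon<1/2$, a sample within total variation distance $\epsilon$ of $\mu$ can be maintained in $O(n\log\frac n\epsilon)$ words, with expected update time $O(\log n\cdot\log\frac n\epsilon)$.

### 3.2 Coupling from the past

**Theorem 3.3 (CFTP).** Let $\mathcal I$ be admissible and $C$-coupling independent. There is a deterministic scan that contains each vertex $O(1)$ times, and a random map $F$ such that $F(x)$ has the law of the result of that scan from $x$. For independent copies $F_1,F_2,\dots$ of $F$, the following hold.

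1. Each coordinate of $F_1\circ\dots\circ F_t$ is a constant function with probability at least $1-2^{-t}$.
2. The limiting configuration $X$ has law $\mu$.
3. Each $X_v$ can be determined from the randomness of $O(1)$ bounded bursts in expectation.

In particular, after $t$ scans from any start, the law on any set $U$ is within $|U|2^{-t}$ of its Gibbs marginal.

Known coupling independence bounds give the following regimes for the three results above. Here $\Delta\ge3$ and all model parameters are fixed.

| model | regime in [16] | regime here |
|---|---|---|
| hardcore [5] | $\lambda<\frac2{\Delta-2}$ | $\lambda<\frac{(\Delta-1)^{\Delta-1}}{(\Delta-2)^\Delta}$ |
| Ising [5] | $e^{-2\lvert\beta\rvert}>1-\frac2{\Delta+1}$ | $e^{-2\lvert\beta\rvert}>1-\frac2\Delta$, bounded fields |
| matchings [8] | left open | every activity |
| colorings [6] | $q>2\Delta$; CFTP for $q>2\Delta^2+3\Delta$ | $q\ge\frac{11}6\Delta$, or $q\ge1.809\Delta$ with $\Delta\ge125$ |

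Matchings are treated as the hardcore model on the line graph, where changing one pin deletes or restores $O(1)$ edges. Our constants are very large, whereas those of [16] are polynomial in $\Delta$. Theorem 3.3 is a static result.

### 3.3 The uniform scan

**Theorem 3.4 (the uniform scan can fail).** There are constants $\Delta,b,C,\alpha>0$ and arbitrarily large admissible, $C$-coupling independent Ising models with the following properties. The uniform scan $P$ mixes in $O(n\log n)$ steps, yet:

1. There are $x,y$ with $H(x,y)=1$ and a time $t=O(n\log n)$ such that $W(P^t(x,\cdot),P^t(y,\cdot))\ge n^\alpha$.
2. There are a vertex $v$ and a time $t=O(n\log n)$ such that any algorithm sampling $X_t(v)$ exactly, given query access to $X_0$, reads at least $n^\alpha$ coordinates in expectation on some $X_0$.

These models have zero external field and couplings of both signs. By the first item, any potential satisfying Condition 3.1 of [16] on them has distortion times Lipschitz constant at least $n^\alpha$.

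## 4 Technique Overview

On an expander, resampling a ball may create more disagreements than it removes. We compensate by giving the vertices *heights*, with equal heights far apart. A high vertex is updated rarely, together with many lower vertices around it. Its new spin then feels only true conditional influences, which are small between vertices of equal height. The disagreements created at lower vertices have small weight and disappear quickly. A similar separation of scales stabilizes matrices in [17], and [5] uses a partition of the vertices to bound relaxation times.

The difficulty is that different blocks impose different pinnings, while coupling independence bounds a sum of influences under one pinning. We therefore use *cones*, in which the largest free height drops slowly with the distance from the center. Near a given vertex, all cones at a given level look the same, up to four possibilities. The exponential decay of influence absorbs this factor.

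The counterexample joins each vertex of a tree to each child by two routes. One is an edge of gain $1$, and the other is a path of three edges with gain $-2$. The static gain is $-1$ if the path is free and $+1$ if it is pinned. Under the uniform scan, each edge multiplies a signal $e^{st}$ by about $z=1/(1+s)$. The dynamic gain is then $z-2z^3$, whose modulus exceeds $1$ at suitable complex $s$. Oscillations can therefore grow although static influences decay.

## 5 Preliminaries in Static Sampling

**Fact 5.1.** Suppose a kernel $P$ contracts $W_\omega$ by the factor $1-\kappa/n$, and $W_\omega(P(x,\cdot),P'(x,\cdot))\le D/n$ for all $x$. Then stationary laws of $P$ and $P'$ are within $W_\omega$-distance $D/\kappa$.

Indeed, their distance $w$ satisfies $w\le(1-\kappa/n)w+D/n$.

Until Section 9, the instance is admissible and $C$-coupling independent. A *move* in $Q^S$ is an ordered pair $e=(\sigma,\sigma')$ that differs at one vertex. We write $\nabla_eg=g(\sigma')-g(\sigma)$ and $\delta(r)=C2^{-\lfloor r/2C\rfloor}$. The next lemma is a form of [6, Theorem 12].

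**Lemma 5.2.** Let $\tau'=\tau[z\leftarrow a]$ with $z$ pinned in $\tau$. Let $S$ be the set of free vertices at distance $r\ge1$ from $z$. The laws $\pi,\pi'$ of $S$ under $\mu^\tau,\mu^{\tau'}$ satisfy $W(\pi,\pi')\le\delta(r)$. Hence there are numbers $c_e\ge0$ with $\sum_ec_e\le\delta(r)$ such that
$$\mathbb E_{\pi'}g-\mathbb E_\pi g=\sum_ec_e\nabla_eg\qquad\text{for every }g.\tag{2}$$

*Proof.* Let $D(r)$ be the worst-case optimal coupling cost when only vertices at distance at least $r$ from $z$ are counted. Then $D(0)\le C$.

In an optimal coupling, some sphere of radius $j\in[1,2C]$ has at most $1/2$ expected disagreements. Keep the coupling on the ball of radius $j$. Pass between the two resulting pinnings one vertex at a time. Interior vertices do not affect the outside. Each sphere vertex costs at most $D(r)$ at distances at least $r+2C$ from $z$. Thus $D(r+2C)\le D(r)/2$, which gives the first claim.

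For (2), join the coupled configurations by a shortest path, and let $c_e$ be the probability that the path uses $e$. ∎

For $z$ pinned, define the *log-ratio*
$$f(\tau,z,a)=\log\big(Z^{\tau[z\leftarrow a]}/Z^\tau\big).$$
After changing $z$, we can repair any extension by reassigning the free neighbors of $z$. This alters at most $\Delta(\Delta+1)$ factors and is at most $q^\Delta$-to-one. Hence $|f|\le\Lambda$ for a constant $\Lambda$. For a free vertex $u$,
$$\mu_u^\tau(c)=\phi_u(c)\prod_{\text{pinned }v\sim u}\phi_{uv}(c,\tau_v)\cdot\frac{Z^{\tau[u\leftarrow c]}}{Z^\tau}.\tag{3}$$

Two pinnings *coincide* on a set if they pin the same vertices of it to the same spins. Let $\eta(r)$ be the maximum of $|f(\tau,z,a)-f(\tau',z,a)|$ over pinnings that coincide within distance $r$ of $z$. The harmonic sum in the next proof comes from [6].

**Lemma 5.3 (spatial mixing).** There is a constant $r_0$ such that $\eta(r+r_0)\le\eta(r)/2$ for all $r\ge1$.

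*Proof.* Choose $r_0\ge2$ with $4\delta(r_0)e^{2\Lambda}(1+r_0\log\Delta)\le1$. Let $\tau,\tau'$ coincide within distance $r+r_0$ of $z$, and let $S$ be the set of free vertices at distance $r_0$. For a partial assignment $\sigma$ of $S$, put
$$\psi(\sigma)=f(\tau'\sigma,z,a)-f(\tau\sigma,z,a).$$
If $\sigma$ assigns all of $S$, the partition functions factorize and $\psi(\sigma)=0$.

Suppose $m\ge1$ vertices of $S$ remain. For such a vertex $u$, let $p,p_a$ be its marginals under $\tau\sigma$ and $\tau\sigma[z\leftarrow a]$. Define $p',p'_a$ in the same way from $\tau'$. By Lemma 5.2 we can choose $u$ with $d_{TV}(p,p_a)\le\delta(r_0)/m$.

By (3), the four laws have the same support. On this support, $g=p'_a/p_a$ satisfies $\max g\le e^{\eta(r)}\min g$ and
$$p'(c)\,e^{\psi(\sigma[u\leftarrow c])}=e^{\psi(\sigma)}g(c)\,p(c).$$
Since $\sum_cg(c)p_a(c)=1$, we have $\sum_cg(c)p(c)\ge1-\frac{\delta(r_0)}m(e^{\eta(r)}-1)$. Sum the displayed identity over $c$ and use $\eta(r)\le2\Lambda$. This gives
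$$\psi(\sigma)\le\max_c\psi(\sigma[u\leftarrow c])+\frac{2\delta(r_0)}me^{2\Lambda}\eta(r).$$
Summing over $m\le\Delta^{r_0}$ gives $\psi(\emptyset)\le\eta(r)/2$. Exchanging $\tau$ and $\tau'$ gives the other side. ∎

Suppose two pinnings coincide within distance $r\ge1$ of a free set $S$. By (3) and the chain rule, their laws on $S$ agree up to a factor $e^{\pm|S|\eta(r)}$.

**Lemma 5.4 (bursts).** For all $N$ and $\theta>0$ there is $T=T(N,\theta,q,\Delta,b)$ such that the following holds. If $|B|\le N$, then $T$ sweeps through $B$ from any $x$ give a law that is pointwise at least $(1-\theta)\mu^{x(V\setminus B)}$.

*Proof.* After one sweep the state lies in the support of $\mu^{x(V\setminus B)}$. There, every legal outcome of an update, including no change, has probability at least $b^{\Delta+1}/q$. By irreducibility, $q^N$ sweeps join any two states of the support with probability bounded below. Convergence is therefore uniformly geometric. The positive probabilities of the limit law are bounded below, so the pointwise bound follows. ∎

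Fix from now on a constant $\rho\ge2$ with $\delta(\rho)\le1/96$.

## 6 Gibbs Sampling with Path Coupling

### 6.1 Heights and cones

Let $R$ be a large integer and $k=\Delta^{2R+1}$. Greedily choose heights $h:V\to\{1,\dots,k\}$ so that distinct vertices within distance $2R$ have distinct heights. Define the *level* and the *cone* of $w$ by
$$\ell_w(u)=h(w)-\frac{\operatorname{dist}(u,w)}R,\qquad B_w=\{u:h(u)\le\ell_w(u)\}.$$
The cone contains $w$, and its other vertices are lower than $w$.

Let $B_w^+$ be $B_w$ together with its neighbors. It lies within distance $Rk$ of $w$. With $N=\Delta^{Rk+1}$, we have $|B_w^+|\le N$, and each vertex lies in at most $N$ of these sets.

For $x,y$ that differ only at a vertex $z\notin B_w$, put
$$I_w=d_{TV}\big(\mu_w^{x(V\setminus B_w)},\mu_w^{y(V\setminus B_w)}\big).$$
Sums over $w$ range over the connected component of $z$.

**Lemma 6.1 (influence on the centers).** There are constants $K,R_0$ such that for all $R\ge R_0$, all such $x,y,z$ and every integer $t$,
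$$\sum_{w:\ z\notin B_w,\ \lfloor\ell_w(z)\rfloor=t}2^{\operatorname{dist}(z,w)/\rho}\,I_w\le K.$$

The proof is in Section 8.1. Enlarge $K$ so that it also serves in Lemma 7.1; neither constant depends on $R$. Now choose, in this order,
$$A=32qK,\qquad R\ge R_0\text{ with }A^2\le2^{R/\rho},\qquad\theta=\frac1{16N^2A^k}.$$

For $z\notin B_w$ we have $\ell_w(z)<h(z)$. Write $t=\lfloor\ell_w(z)\rfloor$. There are two cases.

- If $\operatorname{dist}(z,w)\le R$, then $t=h(w)-1$. Also $h(w)\le h(z)-1$, because the two heights differ.
- If $\operatorname{dist}(z,w)>R$, then $t\le h(z)-1$ and $A^{h(w)}\le A^{t+2\operatorname{dist}(z,w)/R}\le A^t2^{\operatorname{dist}(z,w)/\rho}$.

In both cases,
$$A^{h(w)}\le A^{h(z)-1}2^{\operatorname{dist}(z,w)/\rho}.\tag{4}$$
Applying Lemma 6.1 in each case and summing a geometric series in $t$ gives
$$\sum_{w:\ z\notin B_w}A^{h(w)}I_w\le4KA^{h(z)-1}=\frac{A^{h(z)}}{8q}.\tag{5}$$

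### 6.2 The coupling

The burst of $w$ consists of the sweeps through $B_w$ given by Lemma 5.4. Its kernel is a mixture of exact resampling, with weight $1-\theta$, and a residual kernel that depends only on $x(B_w^+)$. We represent it as follows, using the same random numbers for all $x$.

> **Algorithm 1: the burst of $w$ as a random map**
>
> 1. With probability $\theta$, apply the residual kernel and stop.
> 2. Draw $x_w$ from $\mu_w^{x(V\setminus B_w)}$ by inverting its distribution function.
> 3. Draw $x(B_w\setminus\{w\})$ from its Gibbs law given all other spins.

*Proof of Theorem 3.1.* Set $p_w=\theta^{h(w)}$ and $\omega(w)=(A/\theta)^{h(w)}$, so that $p_w\omega(w)=A^{h(w)}$. By the triangle inequality it suffices to treat $x,y$ that differ at one vertex $z$.

Only the at most $N$ bursts with $z\in B_w^+$ can change their distance.

- Line 1 increases the distance by at most $N\omega(w)$.
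- If $z\in B_w$, lines 2 and 3 make the two copies equal. We count this gain only for $w=z$.
- If $z\notin B_w$, line 2 creates a disagreement at $w$ with probability at most $qI_w$. Line 3 adds at most $N\theta\omega(w)$, since it changes only lower vertices.

By (5), $n$ times the expected change is at most
$$-(1-\theta)A^{h(z)}+\tfrac18A^{h(z)}+2\theta N^2A^k\le-\tfrac12A^{h(z)}\le-\tfrac12\theta^k\omega(z).$$
This is (1) with $\kappa=\theta^k/2$.

The converse is the argument of [3, 6, 21]. Take the chain for $\tau$, and run the same bursts under $\tau[z\leftarrow a]$. Only $O(1)$ bursts update a neighbor of $z$, and each changes weight at most $L^2$. Now apply Fact 5.1. ∎

### 6.3 The dynamic algorithm

*Proof of Corollary 3.2.* We repair an execution log, as in [16]. Run the chain for $T=\lceil\frac n\kappa\log\frac{Ln}\epsilon\rceil$ steps from a fixed state. By (1), the error is at most $\epsilon$.

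Store the center $w_t$ and the random numbers of each step. For each vertex, keep two balanced search trees. One holds the times at which it is the center, and the other holds the values written to it.

After an update, reassign greedily the heights within distance $2R$ of the changed vertices. The heights remain independent of the stored randomness. The rule for a step changes only for centers in a set $D$ of size $O(1)$.

Let $X_t$ and $Y_t$ be the old and new trajectories under the same randomness. With the new weights, (1) gives
$$\mathbb EH_\omega(X_t,Y_t)\le\Big(1-\frac\kappa n\Big)\mathbb EH_\omega(X_{t-1},Y_{t-1})+O(1/n).$$
Hence $\mathbb EH(X_t,Y_t)=O(1)$ for all $t$.

Step $t$ must be redone only if $w_t\in D$ or $B_{w_t}^+$ contains a disagreement. Since $w_t$ is uniform and independent of the past, this happens $O(T/n)$ times in expectation. Keep the next time of each such center in a priority queue, and redo the steps in order. Each step needs $O(1)$ tree and queue operations, of cost $O(\log T)=O(\log n)$. ∎

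## 7 CFTP

**Lemma 7.1 (local sampler).** There is a constant $K$ such that the following holds for every pinned set and every free vertex $w$. Some randomized procedure, given query access to the pinned spins $\tau$, samples exactly from $\mu_w^\tau$ and satisfies
$$\mathbb E\sum_{z\text{ read}}2^{\operatorname{dist}(z,w)/\rho}\le K\qquad\text{for every }\tau.$$

This is a version of the local sampler of [20] that allows hard constraints and controls the distance of the queries. It is proved in Section 8.2. In this section, line 2 of Algorithm 1 uses this procedure. We evaluate updates backwards in time, as in [14, 19].

*Proof of Theorem 3.3.* Color the vertices with $O(1)$ colors so that colors differ within distance $2Rk$. The *type* of a vertex is the pair (height, color). Number the types $1,\dots,m$ in lexicographic order. Let $U_i$ run the bursts of all vertices of type $i$. Their sets $B_w^+$ are disjoint.

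**Answering queries.** A *reader* of a random map $G$ adaptively queries coordinates of $G(x)$, using randomness independent of $G$. For $U_i$ we answer as follows.

- Outside the cones, read the queried coordinate of $x$.
- If the first query in $B_w$ is $w$ and line 1 is not taken, run the procedure of Lemma 7.1.
- For any other query in $B_w$, read all of $x(B_w^+)$.

Compositions are answered recursively, and each coordinate is counted once.

For functions $\alpha,\alpha'$ on $V$, write $G:\alpha\to\alpha'$ if, for every $x$ and every reader,
$$\mathbb E\sum_{z\text{ read}}\alpha(z)\le\mathbb E\sum_{u\text{ queried}}\alpha'(u).$$
These relations can be added. They also compose: if $G_1:\alpha\to\alpha'$ and an independent $G_2:\alpha'\to\alpha''$, then $G_2\circ G_1:\alpha\to\alpha''$. The reason is that the procedure answering for $G_2$ is itself a reader of $G_1$.

A vertex that $G$ never updates is read whenever it is queried. So we may also subtract from both sides any nonnegative function supported on such vertices.

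**One layer.** Let $\gamma(z)=A^{-h(z)}$. Write $\gamma_i$, $\gamma_{<i}$ and $\gamma_{\le i}$ for its restrictions to the indicated types.

The event that the first query in $B_w$ is $w$ is independent of the randomness of that burst. By (4) and Lemma 7.1, answering this query has expected cost at most $(K/A)\gamma(w)+\theta N\le\gamma(w)/4$. Any other vertex of $B_w$ has a smaller type, and a query to it costs at most $N$. Hence
$$U_i:\ \gamma\to\gamma-\tfrac34\gamma_i+NA^k\gamma_{<i}.\tag{6}$$

**Nesting.** Choose $M$ with $NA^k2^{-M}\le1/(4m)$. Let $S_0$ be the identity. Let $S_i$ be $U_i$ followed by $M$ independent copies of $S_{i-1}$. We claim that
$$S_i:\ \gamma\to\gamma-\beta_i\gamma_{\le i},\qquad\beta_i=\frac34-\frac i{4m}\ge\frac12.$$

This is trivial for $i=0$. Assume it for $i-1$. The map $S_{i-1}$ updates only types below $i$, so subtraction gives $S_{i-1}:\gamma_{<i}\to\frac12\gamma_{<i}$. Composition and another subtraction give
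$$S_{i-1}^M:\ \gamma_{<i}\to2^{-M}\gamma_{<i},\qquad S_{i-1}^M:\ \gamma-\tfrac34\gamma_i\to\gamma-\tfrac34\gamma_i-\beta_{i-1}\gamma_{<i}.$$
Together with (6), these prove the claim for $i$.

Thus $S_m:\gamma\to\gamma/2$. Since $A^{-k}\le\gamma\le1$, a constant number of copies of $S_m$ form a map $F$ with $F:1\to\frac12$. It has $O(1)$ layers. So each vertex is updated $O(1)$ times, and each coordinate depends on $O(1)$ bursts.

**Coalescence.** Evaluate coordinate $v$ of $F_1\circ\dots\circ F_t(x)$ recursively. The input of $F_j$ is read at most $2^{-j}$ times in expectation. Until the evaluation first reads $x$, it does not depend on $x$. This proves the first item. Taking $x\sim\mu$ proves the second. Summing over $j$ and letting $t\to\infty$ proves the third. ∎

## 8 Proofs for Gibbs Sampling and CFTP

### 8.1 Proof of Lemma 6.1

We allow an extra pinning $\xi$ that is common to all cones. For $w$ free in $\xi$, let $\xi_w$ extend $\xi$ by pinning the rest of $V\setminus B_w$ according to $x$. Define
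$$T=\max\sum_{w\text{ free in }\xi,\ \lfloor\ell_w(z)\rfloor=t}2^{\operatorname{dist}(z,w)/\rho}\,d_{TV}\big(\mu_w^{\xi_w},\mu_w^{\xi'_w}\big).$$
The maximum is over $x$, $t$, and pinnings $\xi,\xi'$ that differ only in the spin of one vertex $z$. It is finite. The lemma is the case in which $\xi$ pins only $z$, so it suffices to bound $T$.

Vertices within distance $\rho$ of $z$ contribute at most $2\Delta^{\rho+1}$. Group the other vertices $w$ by the intersection of $B_w$ with the ball of radius $R$ about $z$.

For $u$ in that ball, $t-1\le\ell_w(u)<t+2$. So $u\in B_w$ if $h(u)\le t-1$, and $u\notin B_w$ if $h(u)\ge t+2$. Heights in the ball are distinct, so at most two vertices remain undetermined. There are therefore at most four groups.

Fix a group. Its pinnings $\xi_w$ coincide on the ball, so they leave the same set $S$ free at distance $\rho$ from $z$. Let $\pi_w,\pi'_w$ be the laws of $S$ under $\xi_w,\xi'_w$. Let $\pi,\pi'$ be these laws for one fixed member of the group.

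The number of moves in $Q^S$ is at most a constant $N_0$. By Lemma 5.3, for a large enough constant $R_0>\rho$,
$$d_{TV}(\pi_w,\pi)\le\varepsilon,\qquad d_{TV}(\pi'_w,\pi')\le\varepsilon,\qquad\text{where }\varepsilon=\frac1{192N_0}.$$

For $\sigma\in Q^S$ put $g_w(\sigma)=\mu_w^{\xi_w\sigma}$. The pinned sphere separates $z$ from $w$. Hence $\mu_w^{\xi_w}=\mathbb E_{\pi_w}g_w$ and $\mu_w^{\xi'_w}=\mathbb E_{\pi'_w}g_w$. Apply (2) to $\pi,\pi'$, and bound the oscillation of $g_w$ by the sum over all moves. This gives
$$d_{TV}\big(\mu_w^{\xi_w},\mu_w^{\xi'_w}\big)\le\sum_e(c_e+2\varepsilon)\,\|\nabla_eg_w\|_{TV}.$$
The coefficients do not depend on $w$, and their sum is at most $1/48$.

Let $e=(\sigma,\sigma')$ change the vertex $u$. Then $\operatorname{dist}(z,w)\le\rho+\operatorname{dist}(u,w)$ and $\lfloor\ell_w(u)\rfloor\in\{t-1,t,t+1\}$. The definition of $T$, applied to $\xi\sigma$ and $\xi\sigma'$, gives
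$$\sum_{w\text{ in the group}}2^{\operatorname{dist}(z,w)/\rho}\|\nabla_eg_w\|_{TV}\le6T.$$
Therefore $T\le2\Delta^{\rho+1}+4\cdot6T/48$, and so $T\le4\Delta^{\rho+1}$. ∎

### 8.2 Proof of Lemma 7.1

We make a local prediction and correct it recursively, following [20]. Sampling one term of a power series for this purpose appears in [28].

Let $\varepsilon$ be a small constant, and choose $r>\rho$ with $\eta(r-\rho)\le\varepsilon$. For a log-ratio $f=f(\tau,z,a)$, let $\hat\tau$ coincide with $\tau$ within distance $r$ of $z$ and pin all other vertices to a default spin. The prediction $\hat f=f(\hat\tau,z,a)$ satisfies $|f-\hat f|\le\varepsilon$.

**Estimating the error.** We construct an unbiased estimator of $f-\hat f$ with values in $[-\varepsilon,\varepsilon]$, by induction on the number of free vertices. Let $S$ be the set of free vertices at distance $\rho$ from $z$. If $S$ is empty, then $f=\hat f$ and we return $0$.

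Otherwise, for $\sigma\in Q^S$, let $\tau_\sigma$ extend $\tau$ by $\sigma$ and by default spins inside the sphere. Define $\hat\tau_\sigma$ in the same way. Put $G(\sigma)=\log(Z^{\tau_\sigma}/Z^{\hat\tau_\sigma})$. Splitting the partition functions at the sphere gives
$$f-\hat f=\log\mathbb E_{\pi'}e^G-\log\mathbb E_\pi e^G,\tag{7}$$
where $\pi,\pi'$ are the laws of $S$ under $\hat\tau$ and $\hat\tau[z\leftarrow a]$.

Each $y_e=\nabla_eG$ is a log-ratio with fewer free vertices, minus a locally computable number. Also $|y_e|\le\varepsilon$. So $y_e$ is the prediction error of that log-ratio plus a known number of size at most $2\varepsilon$. By induction, $y_e$ has an unbiased estimator bounded by $3\varepsilon$.

Fix $\sigma_0\in Q^S$, and write $G(\sigma)-G(\sigma_0)$ as the sum of the $y_e$ along a fixed shortest path. The right side of (7) then becomes a function of $y$ that vanishes at $0$. It is analytic and bounded by $1$ on the polydisc $|y_e|\le1/(4|S|)$. By Cauchy's estimate,
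$$f-\hat f=\sum_{|\alpha|\ge1}c_\alpha y^\alpha,\qquad|c_\alpha|\le(4|S|)^{|\alpha|}.$$
At the true $y$, the linear part equals $\mathbb E_{\pi'}G-\mathbb E_\pi G$. By (2), we may replace its coefficients by numbers of total size at most $1/96$.

Choose the multi-index $\alpha$ with probability $P_\alpha=|c_\alpha|(3\varepsilon)^{|\alpha|}/\varepsilon$. Estimate $y^\alpha$ by a product of $|\alpha|$ independent recursive estimators, and return that product times $c_\alpha/P_\alpha$. With the remaining probability, return $0$. For small $\varepsilon$,
$$\sum_\alpha|\alpha|P_\alpha\le\frac3{96}+O(\varepsilon)\le\frac14.$$
The estimator is therefore well defined, unbiased and bounded by $\varepsilon$.

Generation $j$ of the recursion has at most $4^{-j}$ calls in expectation. Each reads $O(1)$ spins, all within distance $(j+1)\rho+r$ of $z$. Hence $\mathbb E\sum_{u\text{ read}}2^{\operatorname{dist}(u,z)/\rho}=O(1)$.

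**Sampling the spin.** Pin $w$ to the default spin, and let $y_c$ be the prediction error of the log-ratio for changing it to $c$. By (3), there is a locally computable law $\hat p$ such that
$$\mu_w^\tau(c)=\frac{\hat p_ce^{y_c}}{\sum_{c'}\hat p_{c'}e^{y_{c'}}}=\hat p_c\Big(1+\sum_{|\alpha|\ge1}a_{c,\alpha}y^\alpha\Big).$$
Here $|a_{c,\alpha}|\le2\cdot4^{|\alpha|}$ by Cauchy's estimate, and $\sum_c\hat p_ca_{c,\alpha}=0$.

Choose $\alpha\ne0$ with probability $(8\varepsilon)^{|\alpha|}$. Form a product estimator $Y$ of $y^\alpha$, so that $|Y|\le\varepsilon^{|\alpha|}$. Output $c$ with probability $\hat p_c\big(1+a_{c,\alpha}Y/(8\varepsilon)^{|\alpha|}\big)$. These numbers are nonnegative and sum to one. If no $\alpha$ is chosen, sample from $\hat p$.

The output has law $\mu_w^\tau$, and $O(1)$ estimators are used in expectation. ∎

## 9 Proofs for the Uniform Scan

### 9.1 The instance

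Let $d$ be large, $J=0.95/d$ and $\varepsilon=d^{-1/8}$. Start from the complete $d$-ary tree of depth $m$, with coupling $J$ on each edge. Beside each edge, add a path of three edges from the parent to the child, through two new vertices. Its couplings are $-2J/\varepsilon^2$, $\varepsilon$ and $\varepsilon$, in that order.

Let $\mu(\sigma)\propto\exp(\sum_{uv}J_{uv}\sigma_u\sigma_v)$ on $\{\pm1\}^V$. The graph has $n\le6d^m$ vertices. Below, $o(1)$ refers to $d\to\infty$, uniformly in $m$. At the end $d$ is fixed.

**Coupling independence.** Under any pinning, sum out the free path vertices. This leaves an Ising model with fields on the tree. An edge has coupling $J$ if one of its path vertices is pinned. Otherwise its coupling is $J-2J(1+o(1))$.

The couplings at a tree vertex thus have total absolute value at most $0.96$, so Gibbs sampling on the tree contracts Hamming distance. Changing one pin alters at most $d+1$ fields. By Fact 5.1, the tree spins can be coupled with $O(d)$ expected disagreements. Each added path can then be coupled identically, unless it contains the changed pin or has a disagreeing endpoint. Hence $C=O(d^2)$.

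**Spectral gap.** The matrix $(|J_{uv}|)$ is a sum of four matrices, each supported on disjoint stars or edges. Their norms are $J\sqrt d$, $2J\sqrt d/\varepsilon^2$, $\varepsilon$ and $\varepsilon$. So it has norm $o(1)$, and it dominates the Dobrushin influence matrix.

When that matrix has norm $r<1$, the uniform scan mixes in $O(\frac n{1-r}\log n)$ steps [18]. The dynamics that updates each vertex at rate one then has spectral gap at least $1-r$ [27]. On every subgraph, this gap is therefore at least $\gamma=1-o(1)$.

### 9.2 The response along one branch

Let $\mathcal L=n(P-I)$, and let $\partial_vf=\frac12(f|_{\sigma_v=1}-f|_{\sigma_v=-1})$. Then
$$\mathcal Lf=\sum_v\Big(\tanh\Big(\sum_uJ_{uv}\sigma_u\Big)-\sigma_v\Big)\partial_vf.$$
Fix the complex numbers $z=0.7+0.45\,\mathrm i$ and $s=1/z-1$. Then $\operatorname{Re}s>0$, and $|z-2z^3|^2=1.224\ldots>1.1^2$.

**Lemma 9.1.** For large $d$ there is $c>0$ such that the following holds for all $m\ge1$. Let $v,v'$ be the root and a leaf, in either order. Then $F=(s-\mathcal L)^{-1}\sigma_{v'}$ satisfies
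$$\mathbb E_\mu|\partial_vF|\ge c\,(1.03/d)^m.$$

The proof isolates a one-particle sector, in the spirit of high-temperature spectral theory [22].

*Proof.* Number the vertices on the branch from $v$ to $v'$, including the path vertices, as $0,1,\dots,3m$. The *branch edges* are $\{j,j+1\}$ and $\{3i,3i+3\}$, and $\sim$ denotes adjacency along them. Their couplings are at most $\varepsilon$ in absolute value. The three couplings on each added path have product $-2J$. We use only these facts about the branch, and they hold in both orientations.

**Step 1: cutting the branch.** Deleting the branch edges leaves one component for each $j$. Let $\nu_j$ be its Gibbs law, $\mathcal L_j$ its generator, and $h_j$ the field on $j$ from inside it. By spin-flip symmetry and the Poincaré inequality,
$$\|h_j\|^2\le\gamma^{-1}\sum_uJ_{uj}^2=o(1).$$
Here and below, $\|\cdot\|$ is the norm of $L^2(\nu)$, where $\nu=\bigotimes_j\nu_j$.

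Decompose $L^2(\nu)=\bigoplus_T\mathcal H_T$. The space $\mathcal H_T$ consists of the functions of the components in $T$ that have mean zero in each of them. Write $f_T$ for the part of $f$ in $\mathcal H_T$. The self-adjoint operator $\mathcal L^0=\sum_j\mathcal L_j$ preserves these spaces, and
$$\|(s-\mathcal L^0)f_T\|\ge\gamma|T|\,\|f_T\|.\tag{8}$$

Let $D_j=\operatorname{sech}^2(h_j)\,\partial_j$. The variance of $f$ given all spins but $\sigma_j$ is $\operatorname{sech}^2(h_j)|\partial_jf|^2$, so $\|D_j\|\le1$. Also $D_j$ vanishes on $\mathcal H_T$ unless $j\in T$.

We have the identity
$$\tanh(h+x)-\tanh h=\operatorname{sech}^2(h)\,\frac{\tanh x}{1+\tanh h\tanh x}.$$
For $|x|\le4\varepsilon$, the fraction has derivative $1+O(\varepsilon)$ in $x$. Restore the branch neighbors of $j$ one at a time, in decreasing order of index. This gives
$$\mathcal L-\mathcal L^0=\sum_j\sum_{i\sim j}J_{ij}\sigma_i(1+r_{ji})D_j.\tag{9}$$
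Here $|r_{ji}|=O(\varepsilon)$, and $r_{ji}$ depends only on component $j$ and on neighbors of $j$ with index at least $i$.

**Step 2: weights.** Define
$$u_{3i}=(1.09J)^i,\qquad u_j=\frac{|J_{j-1,j}|\,u_{j-1}}{1.7}\quad\text{for }3\nmid j.$$
Since $1+2/1.7^2<1.7$, for all $j\ge1$ we have
$$\sum_{i\sim j,\ i<j}|J_{ij}|u_i\le1.7\,u_j,\qquad u_j=O(\varepsilon)\,u_{j-1}.\tag{10}$$
For $T\ne\emptyset$ let $w(T)=\varepsilon^{(|T|-1)/10}u_{\min T}$. Put $\|f\|_*=\sum_{T\ne\emptyset}w(T)\|f_T\|$.

For $f\in\mathcal H_T$ with $j_0=\min T$, define
$$Mf=\sum_{i\sim j_0,\ i<j_0}J_{ij_0}\sigma_i\,\mathbb E_{\nu_{j_0}}[D_{j_0}f].$$
Let $M$ vanish on constants. This operator replaces $j_0$ by a smaller index and preserves $|T|$. By (10), $\|Mf\|_*\le1.7\,w(T)\|f\|$.

We claim that the remainder $\mathcal E=\mathcal L-\mathcal L^0-M$ satisfies
$$\|\mathcal Ef\|_*\le o(1)\,|T|\,w(T)\,\|f\|.\tag{11}$$
At most $4|T|$ terms of (9) act on $f$. The term $(j,i)$ has norm at most $2|J_{ij}|\|f\|$ and involves at most five components. It spreads over at most 32 sets $T'$, each with $|T'|\ge|T|-5$ and no element below $\min(i,j_0)$. There are three cases.

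- If $i\ge j_0$, then $|J_{ij}|u_{j_0}\le\varepsilon u_{j_0}$. The term contributes $O(\varepsilon^{1/2})w(T)\|f\|$.
- If $i<j_0<j$, then $|J_{ij}|u_i\le1.7u_j=O(\varepsilon)u_{j_0}$. The same bound holds.
- If $i<j=j_0$, the part containing $r_{ji}$ obeys the same bound. After removing the corresponding term of $Mf$, what is left lies in $\mathcal H_{T\cup\{i\}}$. It contributes at most $1.7\varepsilon^{1/10}w(T)\|f\|$.

This proves (11).

**Step 3: only singletons matter.** We have $(s-\mathcal L^0)F=\sigma_{3m}+MF+\mathcal EF$. Put
$$X=\sum_ju_j\|F_{\{j\}}\|,\qquad Y=\sum_{|T|\ge2}|T|\,w(T)\|F_T\|.$$
Sum (8) with weights $w(T)$ over $|T|\ge2$, and use (11). This gives
$$\gamma Y\le0.85\,Y+o(1)(X+Y).$$
Hence $Y=o(X)$ and $\|\mathcal EF\|_*=o(X)$.

**Step 4: a scalar recursion.** Define
$$a_j=\mathbb E_\nu[D_jF_{\{j\}}]=\mathbb E_\nu[D_jF],\qquad b_{3m}=1,\qquad b_j=\sum_{i\sim j,\ i>j}J_{ij}a_i\quad(j<3m).$$
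Let $B=\sum_ju_j|b_j|$. The singleton parts of the equation for $F$ read
$$(s-\mathcal L_j)F_{\{j\}}=b_j\sigma_j+(\mathcal EF)_{\{j\}}.$$
By (8) and Step 3, $X=O(B)$.

Since $\mathcal L_j\sigma_j=-\sigma_j+\tanh h_j$, we have $\|(s-\mathcal L_j)^{-1}\sigma_j-z\sigma_j\|=o(1)$. Also $\mathbb E_\nu[D_j\sigma_j]=1-o(1)$. Therefore
$$a_j=zb_j+e_j,\qquad\sum_ju_j|e_j|=o(B).\tag{12}$$

Substituting (12) along the two routes from $3i+3$ to $3i$ gives
$$b_{3i}=J(z-2z^3)\,b_{3i+3}+e'_i,\qquad\sum_iu_{3i}|e'_i|=o(B),$$
where the error bound uses (10). The same substitutions bound the terms of $B$ at the path vertices. They show that $B=O(B')$, where $B'=\sum_iu_{3i}|b_{3i}|$.

Multiply the recursion by $u_{3i}$, take absolute values, and sum over $i<m$:
$$\frac{1.1}{1.09}\big(B'-|b_0|\big)\le B'+o(B').$$
Thus $|b_0|=\Omega(B)$. By (12), $|a_0|=\Omega(B)$ as well, and $B\ge u_{3m}=(1.09J)^m$.

Finally, $|a_0|\le\mathbb E_\nu|\partial_0F|$. There are $4m$ branch edges, so $\mu\ge e^{-8\varepsilon m}\nu$. For large $d$ we have $1.09\cdot0.95\cdot e^{-8\varepsilon}>1.03$, and the lemma follows. ∎

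### 9.3 Proof of Theorem 3.4

Fix a large $d$. The resolvent has the expansion
$$(s-\mathcal L)^{-1}=\sum_{t\ge0}\frac{n^t}{(s+n)^{t+1}}P^t.$$
The absolute values of the coefficients sum to at most $1/\operatorname{Re}s$. Those beyond some $t=O(n\log n)$ sum to at most $1/n$.

Let $r$ be the root. Sum Lemma 9.1 over the $d^m$ leaves, once in each orientation. For large $m$, we obtain times $t,t'=O(n\log n)$ and configurations $x,x'$ with
$$\sum_{u\text{ leaf}}|\partial_rP^t\sigma_u(x)|=\Omega(1.03^m),\qquad\sum_{u\text{ leaf}}|\partial_uP^{t'}\sigma_r(x')|=\Omega(1.03^m).$$
Both sums exceed $n^\alpha$ for a constant $\alpha>0$.

Let $y$ be $x$ with the root flipped. The term of $u$ in the first sum is the total variation distance between the laws of $X_t(u)$ from $x$ and from $y$. Every coupling disagrees at $u$ with at least this probability. This proves the first item.

An algorithm behaves identically on $x'$ and on $x'$ with $u$ flipped, until it reads $u$. So on input $x'$, an exact sampler of $X_{t'}(r)$ reads $u$ with probability at least $|\partial_uP^{t'}\sigma_r(x')|$. This proves the second item. ∎

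## 10 Conclusion and Open Problems

For admissible instances, a bounded discrepancy between samples is enough to couple the chains that produce them. The execution-log method of [16] therefore extends to the whole coupling independent regime, once the scan may be chosen. Theorem 3.4 shows that this freedom is needed.

Three questions remain open.

1. Can the bursts be replaced by independent choices of single vertices, with probabilities within a constant factor of uniform?
2. Theorems 3.1 and 3.3 use different scans and different couplings. Can one coupling serve both purposes, and so give dynamic CFTP throughout this regime?
3. Our counterexample uses couplings of both signs. Does the uniform scan keep disagreements bounded for the hardcore model up to the uniqueness threshold?
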